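# On the uncapacitated plant location problem: the worst-case strength of facets with small coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear relaxation of the plant location problem, in set-packing form with non-negative objective, has worst-case gap $(1+\sqrt2)/2$. We show that adding all facets with 0-1 coefficients leaves this number unchanged. More precisely, suppose there are $p$ plants and all valid inequalities with coefficients in $\{0,1,\dots,K\}$ are added. As $p\to\infty$, the worst-case gap tends to $(1+\sqrt2)/2$ if and only if $K=p^{o(1)}$. It is at least $22/21-o(1)$ if $K=o(p)$, and it tends to 1 if $K/p\to\infty$. The main tool transfers the gap of any instance, with arbitrarily small loss, to a relaxation containing all valid inequalities whose plant coefficients occupy a bounded number of narrow ranges. It also shows that the lower bound $1.463\ldots$ for metric minimization survives these inequalities.

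## 1. INTRODUCTION

Cho, Padberg and Rao [6] characterized the non-trivial facets with 0-1 coefficients of the uncapacitated plant location problem (PLP). They also constructed facets with two different positive coefficients, and these complete the description for three destinations. Further families were found in [5] and [8]. The present paper asks how much can be gained by continuing in this direction.

Let $P$ be a set of $p$ plants and $D$ a set of $d$ destinations. As in [6], $y_i=1$ means that plant $i$ is closed. Put

$$L^{pd}=\Big\{(x,y)\ge0 \;\Big|\; \sum_{i\in P}x_{ij}\le1,\ \ x_{ij}+y_i\le1\ \text{ for all } i,j\Big\},$$

and let $L_I^{pd}$ be the convex hull of its integer points. An inequality $\pi x+\mu y\le\pi_0$ is *valid* if it holds on $L_I^{pd}$. For an integer $K\ge1$, let $L_K^{pd}$ consist of the points of $L^{pd}$ that satisfy every valid inequality with all $\pi_{ij},\mu_i\in\{0,1,\dots,K\}$.

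An *objective* is a vector $(c,f)\ge0$. We write $z_L$, $z_K$ and $z_I$ for the maxima of $cx+fy$ over $L^{pd}$, $L_K^{pd}$ and $L_I^{pd}$. Let $\rho(p,K)$ be the supremum of $z_K/z_I$ over all $d$ and all non-zero objectives. The rounding procedure of Ageev and Sviridenko [1] gives

$$z_L\le z_I/\lambda,\qquad\text{where }\lambda=2(\sqrt2-1),\quad 1/\lambda=(1+\sqrt2)/2. \tag{1.1}$$

Two questions arise.

1) Do the facets of [6], taken all together, improve the constant in (1.1)?

2) If not, how large must the coefficients be in order to improve it, and how large in order to close the gap?

Sections 2 and 3 develop the tools. In section 4 we answer question 1 in the negative. The answer stays negative if we add every valid inequality with $\mu\ge0$ that has a bounded number of distinct plant coefficients $\mu_i$, however large they are and whatever the $\pi_{ij}$ may be. The underlying result, theorem 4.1, starts from an arbitrary instance and so applies to the metric problem too. Section 5 treats question 2. For $K=K(p)$ and $p\to\infty$ the results are as follows.

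| Size of the coefficients | Worst-case gap | Theorem |
|---|---|---|
| $K=p^{o(1)}$ | $\rho(p,K)\to1/\lambda$ | 4.2 |
| $K\ge p^\delta$, with $0<\delta\le1$ fixed | $\rho(p,K)\le1/(\lambda+\delta/2400)+o(1)$ | 5.1 |
| $K=o(p)$ | $\rho(p,K)\ge22/21-o(1)$ | 5.2 |
| $K/p\to\infty$ | $\rho(p,K)\to1$ | 5.2 |

Two lines of earlier work are close to ours. Arora, Bollobás, Lovász and Tourlakis [2] proved gaps for vertex cover relaxations with local constraints. Ghosh and Tulsiani [9] transferred gaps of the basic relaxation of a constraint satisfaction problem to the Sherali-Adams hierarchy. These results do not cover the 0-1 facets, which may involve all plants and whose right hand sides encode covering numbers. From [9] we take the use of an instance as a template for a random one, and from [2] the use of long paths of nodes of degree two.

The second line concerns the Hall ratio, that is, the strength of rank inequalities for stable sets. Dvořák, Ossona de Mendez and Wu [7] and Steiner [13] found graphs with bounded Hall ratio and large fractional chromatic number. The ratio was recently brought down to $2+\varepsilon$ in [14], which is the closest earlier result known to us; see [4] for hypergraphs. From [7] and [13] we take the device of random graphs with layers of very different sizes, due to Pyber, Rödl and Szemerédi [12]. The new feature of theorem 4.1 is that it preserves the gap of an arbitrary instance of (PLP), against inequalities with arbitrary $\pi$ and with several polynomially wide ranges of $\mu$. The two thresholds in the table also appear to be new.

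## 2. Exact sets of plants.

This section gives a way of checking an inequality at a fractional point without knowing its right hand side.

The value of a set $O$ of open plants is

$$\operatorname{val}(O)=\sum_{i\notin O}f_i+\sum_{j}\max_{i\in O}c_{ij},$$

where an empty maximum is zero. Thus $z_I=\max_O\operatorname{val}(O)$, and in particular

$$z_I\ge\sum_if_i,\qquad z_I\ge\sum_j\max_ic_{ij}. \tag{2.1}$$

Let $B$ be a bipartite graph on $P\cup D$, and let $I_j$ be the set of neighbours of destination $j$. We say that $B$ *carries* $x$ (or $c$) if that vector vanishes off the edges of $B$. For $W\subseteq P$, let $B[W]$ be the subgraph induced by $W$ and its neighbours.

**Definition.** Let $(x,y)\in L^{pd}$. A set $W\subseteq P$ is *exact* for $(x,y)$ if the problem with plant set $W$ has a random integer solution in which, for all $i\in W$ and $j\in D$, plant $i$ is closed with probability $y_i$ and serves $j$ with probability $x_{ij}$.

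**Lemma 2.1.** *Let $(x,y)\in L^{pd}$ and let $B$ carry $x$.*

*1) A subset of an exact set is exact. The union of two disjoint exact sets with no common neighbour is exact.*

*2) If $B[W]$ is a forest, then $W$ is exact.*

*3) Let $\pi x+\mu y\le\pi_0$ be valid, and let $W$ be exact with $\sum_{i\in W}\mu_iy_i\ge(1-\varepsilon)\mu y$. Then $(x,(1-\varepsilon)y)$ satisfies the inequality.*

**Proof:** 1) Restrict the random solution in the first case, and combine the two solutions in the second.

2) Root each tree at a plant $i$, open this plant with probability $1-y_i$, and proceed away from the root.

Consider a destination $j$ with parent $i$. If $i$ is open, assign $j$ to it with probability $x_{ij}/(1-y_i)$. If $j$ has not been assigned to $i$, assign it to at most one child, choosing $k$ with probability $x_{kj}/(1-x_{ij})$.

Consider a plant $k$ with parent $j$. Open it if $j$ was assigned to it, and otherwise open it with probability $(1-y_k-x_{kj})/(1-x_{kj})$.

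The constraints of $L^{pd}$ make these rules legitimate, and a zero denominator occurs only in a case of probability zero. Induction along the tree gives the required probabilities.

3) Take the random solution on $W$ and open all other plants. Assign each unassigned destination $j$ to at most one of them, choosing $i\notin W$ with probability $x_{ij}/(1-\sum_{k\in W}x_{kj})$. Every outcome satisfies the inequality. Taking expectations gives $\pi x+\sum_{i\in W}\mu_iy_i\le\pi_0$. Δ

The next two lemmas produce forests. For weights $w$ on the plants we write $w(X)=\sum_{i\in X}w_i$.

**Lemma 2.2.** *Let $\ell\ge1$ be an integer. Suppose that $B$ has no cycle of length at most $2\ell$, and that every subgraph with $n\ge1$ nodes has fewer than $(1+\frac1{6\ell})n$ edges. Then for every $w\ge0$ some set $X$ of plants with $w(X)\le w(P)/\ell$ meets all cycles.*

**Proof:** We use induction on the number of nodes. A node of degree at most one can be removed, so assume that all degrees are at least two.

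We claim that there is a path of $2\ell$ nodes, all of degree two. This is clear if some component is a cycle. Otherwise, suppress the nodes of degree two to obtain a multigraph with $n'$ nodes and $m'\ge3n'/2$ edges. The number $\xi=m'-n'$ is also the excess of edges over nodes in $B$, and we have $n'\le2\xi$ and $m'\le3\xi$. If the claim fails, $B$ has at most $2\xi+3\xi(2\ell-1)\le6\ell\xi$ nodes, contrary to the hypothesis.

The path contains $\ell$ plants, and a cycle that meets it contains all of it. Put its lightest plant into $X$, remove the path and apply induction. Δ

**Lemma 2.3.** *Suppose that $B$ has no cycle of length at most $4s\ell$. Let $T$ be a set of at most $s$ plants, let $1\le r\le\ell$, and let $W$ be the set of plants at distance less than $2r$ from $T$. Then $B[W]$ is a forest.*

**Proof:** Breadth-first search from $T$ partitions the nodes of $B[W]$ into at most $s$ trees of depth at most $2\ell-1$. Contract these trees. If $B[W]$ is not a forest, the remaining edges contain a cycle, possibly a loop, with at most $s$ edges. Joining their ends inside the trees gives a cycle of $B$ of length at most $s(4\ell-1)$, a contradiction. Δ

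## 3. Random expansions of (PLP).

In the replicating theorem of [6], a new plant supplies the same destinations as an old one. Here we replicate both plants and destinations, and let each new destination see only one copy of each of its plants.

**Construction.** Let $B$ have plants $1,\dots,q$ and $m$ destinations. Replace each plant $a$ by a non-empty set $V_a$ of copies, and each destination $j$ by a non-empty set $D_j$ of copies. Join each $u\in D_j$ to exactly one member of $V_a$ for every $a\in I_j$, and to nothing else. The resulting graph $B'$ is an *expansion* of $B$.

If $B$ carries $x$ and $c$, define, for $v\in V_a$ and for each edge $vu$ with $u\in D_j$,

$$y'_v=y_a,\qquad x'_{vu}=x_{aj},\qquad f'_v=\frac{f_a}{|V_a|},\qquad c'_{vu}=\frac{c_{aj}}{|D_j|}. \tag{3.1}$$

Off the edges put $x'=c'=0$. If $(x,y)$ is feasible for the linear relaxation, then so is $(x',y')$. Moreover $c'x'=cx$ and $f'y'=fy$.

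**Lemma 3.1.** *If $W$ is exact for $(x,y)$, then $\bigcup_{a\in W}V_a$ is exact for $(x',y')$.*

**Proof:** Sample the solution on $W$. Open all copies of the open plants. If $j$ is assigned to $a$, assign each copy of $j$ to its neighbour in $V_a$. Δ

**Lemma 3.2.** *Fix $B$, a number $0<\eta<1$ and integers $\ell\ge1$, $g\ge2\ell$. Put $C=14\ell$. There is an $R_0$ with the following property. Let $R_0\le R_1\le\dots\le R_q$ be integers, and let $N\ge R_q^{g+1}$ be a common multiple of $R_1,\dots,R_q$. Then $B$ has an expansion $B'$ with $|V_a|=N/R_a$ such that:*

*1) $z_I(c',f')\le(1+\eta)z_I(c,f)$ for every objective with $c$ carried by $B$.*

*2) $B'$ has no cycle of length at most $g$.*

*3) Call a set $U$ of plants thin if $|U\cap V_a|\le N/R_a^{C}$ for all $a$. For every thin $U$ and all weights $w\ge0$, there is a $W\subseteq U$ such that $B'[W]$ is a forest and $w(W)\ge(1-1/\ell)w(U)$.*

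**Proof:** Take $N$ copies of every destination and choose all their neighbours uniformly and independently. We show that three events have probability tending to one as $R_0\to\infty$, uniformly in $R_1,\dots,R_q$ and $N$.

*Step 1. Sets of open plants.* For a set $O$ of plants of $B'$, let $O^*\subseteq\{1,\dots,q\}$ contain each $a$ independently with probability $|O\cap V_a|/|V_a|$. For $E\subseteq I_j$, let $\phi(O,j,E)$ be the fraction of the copies of $j$ that have a neighbour in $O\cap\bigcup_{a\in E}V_a$. The first event is that

$$\phi(O,j,E)\le\Pr(O^*\cap E\ne\emptyset)+\eta/2\qquad\text{for all }O,j,E. \tag{3.2}$$

By Hoeffding's inequality it fails with probability at most $2^{qN/R_0}\,m2^q\,e^{-\eta^2N/2}$, which tends to zero.

*Step 2. Short cycles.* There are at most $(q+m)N$ nodes, and any $k$ prescribed edges are all present with probability at most $(R_q/N)^k$. The expected number of cycles of length at most $g$ is therefore at most

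$$g\big((q+m)R_q\big)^g\le g(q+m)^gN/R_0 .$$

The second event is that there are at most $\eta N/4$ such cycles. Its probability tends to one by Markov's inequality.

*Step 3. Thin sets.* Put $\tau=1/(6\ell)$. Call a non-empty node set $Z$ *bad* if its plants form a thin set and it spans at least $(1+\tau)|Z|$ edges. The third event is that no bad set exists.

Let $Z$ be a minimal bad set, with $k$ plants. Each of its destinations has at least two neighbours in $Z$. It has at most $2k$ destinations, since any $2k$ of them already form a bad set together with the plants. Hence $|Z|\le3k\le3qN/R_0$.

Now fix a set $Z$ of size $\sigma\le3qN/R_0\le N$ whose plants form a thin set, and put $\sigma_a=|Z\cap V_a|$. Thinness means $R_a^C\sigma_a\le N$. So a random member of $V_a$ lies in $Z$ with probability

$$\sigma_aR_a/N\le(\sigma_a/N)^{1-1/C}\le(\sigma/N)^{1-1/C}.$$

The edges inside $Z$ result from at most $q\sigma$ independent choices, and $(1-1/C)(1+\tau)\ge1+\tau/2$. Thus $Z$ is bad with probability at most $2^{q\sigma}(\sigma/N)^{(1+\tau/2)\sigma}$. There are at most $(e(q+m)N/\sigma)^\sigma$ sets of size $\sigma$. A bad set therefore exists with probability at most

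$$\sum_{\sigma\ge1}\Big[e(q+m)2^q(3q/R_0)^{\tau/2}\Big]^\sigma,$$

which tends to zero.

*Step 4. Conclusion.* Fix an outcome in which all three events occur, and delete one destination from each cycle of length at most $g$. Then 2) holds, and 3) follows from lemma 2.2 applied to $B'[U]$.

Each $D_j$ retains at least $(1-\eta/4)N$ members, so (3.2) remains true with $\eta$ in place of $\eta/2$. The copies of $j$ contribute

$$\int_0^{\max_ac_{aj}}\phi\big(O,j,\{a\mid c_{aj}>\theta\}\big)\,d\theta$$

to the value of $O$ under $(c',f')$. The closed plants contribute $\sum_af_a\Pr(a\notin O^*)$. Hence the value of $O$ is at most $\mathbb E\operatorname{val}(O^*)+\eta\sum_j\max_ac_{aj}$, and 1) follows from (2.1). Δ

## 4. Gaps that survive all facets with small coefficients.

In this section two successive expansions are applied to a given instance. The first removes short cycles. The second gives every plant a number of copies of a different order of magnitude. An inequality with few ranges of coefficients can then act substantially on the copies of only a few plants, and the first graph is a forest near those plants.

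**Definition.** An inequality $\pi x+\mu y\le\pi_0$, with $\mu\ge0$ and arbitrary real $\pi$, has *type* $(s,K,t)$ if all but at most $t$ of the positive coefficients $\mu_i$ lie in a union of $s$ intervals of the form $[\alpha,K\alpha]$ with $\alpha>0$.

**Remark 4.1.** An inequality with coefficients in $\{0,\dots,K\}$ has type $(1,K,0)$. One with at most $s$ distinct positive plant coefficients has type $(s,1,0)$. The facets in theorems 3.4, 4.1, 4.2, 4.3 and 5.1 of [6] all have type $(1,2,0)$.

By a *dummy* plant we mean an isolated plant whose entries in $c,f,x,y$ are all zero.

**Theorem 4.1. (Transfer theorem)** *Let $(x^0,y^0)\in L^{p_0d_0}$, let $(c^0,f^0)$ be an objective, let $0<\varepsilon<1$ and let $s\ge1$ be an integer. There is a $\delta>0$ such that, for every sufficiently large $p$, two expansions and the addition of dummy plants produce an objective $(c,f)$ on $p$ plants and a point $(x,y)\in L^{pd}$ with the following properties.*

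*1) $cx=c^0x^0$ and $fy=f^0y^0$.*

*2) $z_I(c,f)\le(1+\varepsilon)z_I(c^0,f^0)$.*

*3) The point $(x,(1-\varepsilon)y)$ satisfies every valid inequality of type $(s,p^\delta,p^{1-\varepsilon})$.*

**Proof:** Put $\eta=\varepsilon/3$, $\ell=\lceil3/\varepsilon\rceil$, $g=4s\ell$ and $C=14\ell$. Let $\kappa$ be the least positive entry of $y^0$, or 1 if there is none.

*Step 1. The instance.* Apply lemma 3.2, with any admissible sizes, to the graph formed by the supports of $x^0$ and $c^0$. Call the result $B$ and number its plants $1,\dots,q$. The graph $B$ does not depend on $p$ and has no cycle of length at most $4s\ell$. Define

$$M=\max\{g+1,\lceil2C/\varepsilon\rceil\},\qquad\Lambda=M(C+3)^{q-1},\qquad\delta=\frac1{2\Lambda},$$

$$R=\lfloor p^{1/\Lambda}\rfloor,\qquad R_1=R,\qquad R_{a+1}=R_a^{C+3},\qquad N=R_q^M=R^\Lambda .$$

We have $N\le p$, $N/p\to1$ and $N/R_q^C\ge N^{1-\varepsilon/2}$. So for large $p$,

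$$R\ge\max\{2s,q\ell\},\qquad p^\delta\le\kappa R,\qquad p^{1-\varepsilon}\le\frac N{2R_q^C}, \tag{4.1}$$

and lemma 3.2 applies to $B$ with these sizes. The resulting expansion $B'$ has at most $qN/R\le p$ plants. Add dummy plants to reach $p$, and define $(c,f)$ and $(x,y)$ by applying (3.1) twice. Then 1) holds, and so does 2), since $(1+\eta)^2\le1+\varepsilon$.

Now take a valid inequality of the stated type. Put $w_v=\mu_vy_v$ and $\Omega=\sum_vw_v$. By 3) of lemma 2.1 it suffices to find an exact set of weight at least $(1-3/\ell)\Omega$.

By (4.1), the plants of positive weight can be partitioned into sets $U_0,U_1,\dots,U_s$ such that $|U_0|\le p^{1-\varepsilon}$ and, for each $k\ge1$, the weights in $U_k$ differ by a factor of at most $R$.

*Step 2. Each range singles out one plant of $B$.* For each non-empty $U_k$ with $k\ge1$, let $a(k)$ be the largest $a$ such that $|V_a|\ge|U_k|/R^2$. It exists because $|U_k|\le q|V_1|$.

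Discard from $U_k$ all copies of the plants $a>a(k)$. There are at most $q|U_k|/R^2$ of them, and each has weight at most $R\,w(U_k)/|U_k|$. So the weight discarded from $U_k$ is at most $(q/R)w(U_k)\le w(U_k)/\ell$. On the other hand, for $a<a(k)$,

$$|U_k|\le\frac{R^2N}{R_{a(k)}}\le\frac{R^2N}{R_a^{C+3}}\le\frac N{R\,R_a^C}.$$

Let $T$ be the set of the plants $a(k)$, so that $|T|\le s$. Let $U$ be what remains of $U_0\cup\dots\cup U_s$. Then $w(U)\ge(1-1/\ell)\Omega$, and (4.1) gives

$$|U\cap V_a|\le\Big(\frac12+\frac sR\Big)\frac N{R_a^C}\le\frac N{R_a^C}\qquad\text{for all }a\notin T. \tag{4.2}$$

*Step 3. Cutting around $T$.* We use the familiar shifting argument (see [3]). Define the depth of $v\in V_a$ as the distance in $B$ from $a$ to $T$. It is even or infinite. Choose $r\in\{1,\dots,\ell\}$ such that the members of $U$ of depth $2r$ have weight at most $\Omega/\ell$. Let $U^-$ and $U^+$ consist of the members of $U$ of smaller and of larger depth, respectively.

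The set $U^-$ is exact. Indeed, by lemmas 2.3 and 2.1, the plants of $B$ at distance less than $2r$ from $T$ form an exact set. By lemma 3.1 so do their copies, and these include $U^-$.

The set $U^+$ contains no copy of a plant in $T$, so it is thin by (4.2). By lemmas 3.2 and 2.1 it has an exact subset $W$ with $w(W)\ge w(U^+)-\Omega/\ell$.

If two plants of $B'$ have a common neighbour and one has depth at most $2r-2$, then the other has depth at most $2r$. Hence $U^-$ and $W$ have no common neighbour, and $U^-\cup W$ is exact. Its weight is at least $(1-3/\ell)\Omega$. Δ

We apply the theorem to two standard examples for the linear relaxation.

**Theorem 4.2.** *For every $\varepsilon>0$ and integer $s\ge1$ there is a $\delta>0$ such that the following holds for all large $p$. There is a non-zero objective on $p$ plants, with two profitable plants per destination, whose maximum over $L^{pd}$ subject to all valid inequalities of type $(s,p^\delta,p^{1-\varepsilon})$ is at least $(1/\lambda-\varepsilon)z_I$. In particular, $\rho(p,K)\to(1+\sqrt2)/2$ if $K=p^{o(1)}$.*

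**Proof:** Take $n$ plants with $f_i^0=\lambda/n$. For each pair of plants take a destination with profit $1/\binom n2$ at both members of the pair. The point with $y^0_i=1/2$, and with $x^0_{ij}=1/2$ on all edges, has value $1+\lambda/2$.

Closing a fraction $\beta$ of the plants gives value at most

$$\lambda\beta+1-\beta^2+1/n\le1+\lambda^2/4+1/n .$$

Since $\lambda+\lambda^2/4=1$, we have $1+\lambda^2/4=\lambda(1+\lambda/2)$. Take $n$ large and apply theorem 4.1 with a sufficiently small parameter, not exceeding $\varepsilon$. The last assertion follows from remark 4.1 and (1.1). Δ

In the *metric problem*, destination $j$ has a demand $b_j$ and must be served, so that $\sum_ix_{ij}=1$. One minimizes $\sum_if_i(1-y_i)+\sum_{i,j}b_j\operatorname{dist}(i,j)x_{ij}$. Let $\gamma=0.463\ldots$ be the root of $\ln(2/\gamma)=1+\gamma$. The constant $1+\gamma$ and the starting instances below are those of Guha and Khuller [10]; see [11] for recent work on this constant.

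**Theorem 4.3.** *For every $\varepsilon>0$ and integer $s\ge1$ there is a $\delta>0$ such that, for all large $p$, some metric instance with $p$ plants has the following property. Its optimal cost is at least $1+\gamma-\varepsilon$ times the minimum of the linear relaxation strengthened by all inequalities of type $(s,p^\delta,p^{1-\varepsilon})$ that hold for its integer solutions.*

**Proof:** Take $n$ plants with $f^0_i=\gamma k/n$. For each set of $k$ plants take a destination adjacent to them, with demand $b_j=1/\binom nk$, and put $c^0_{ij}=2b_j$ on the edges. In an expansion, divide each demand equally among the copies.

Both before and after expanding, let a plant and a destination be at distance 1 if they are adjacent and at distance 3 otherwise. Let two plants, or two destinations, be at distance 2. This is a metric, and the cost of any point that serves all destinations is

$$\gamma k+3-(cx+fy). \tag{4.3}$$

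The point with $y_i^0=1-1/k$, and with $x^0_{ij}=1/k$ on the edges, costs $1+\gamma$. Let first $n$ and then $k$ tend to infinity. Then $\gamma k+3-z_I(c^0,f^0)$ tends first to $\min_{0\le\beta\le1}\{\gamma k\beta+1+2(1-\beta)^k\}$, and then to

$$\min_{t\ge0}\{\gamma t+1+2e^{-t}\}=1+\gamma+\gamma\ln(2/\gamma)=(1+\gamma)^2 .$$

Fix suitably large $k$ and $n$, and apply theorem 4.1 with a parameter $\varepsilon'\le\varepsilon$. The resulting point $(x,(1-\varepsilon')y)$ serves all destinations and costs at most $1+\gamma+\varepsilon'\gamma k$. By (4.3), every integer solution costs at least $\gamma k+3-(1+\varepsilon')z_I(c^0,f^0)$. For small $\varepsilon'$ the ratio is as claimed.

Finally, consider an inequality that holds for the integer solutions serving all destinations. It becomes valid for $L_I^{pd}$ when a large multiple of $\sum_j(\sum_ix_{ij}-1)$ is added to its left hand side. This changes neither its type nor its slack at our point, so our point satisfies it. Δ

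## 5. Inequalities with polynomially large coefficients.

We now show that the range $K=p^{o(1)}$ in theorem 4.2 cannot be enlarged, and we locate the order of $K$ at which the gap disappears. The first lemma is a sampling argument of a standard kind.

**Lemma 5.1.** *Let $H\ge216$ and $\eta=H^{-1/3}$. Let $(c,f)$ be an objective involving only the plants of a non-empty set $A$. Suppose that the $f_i$, $i\in A$, are positive and differ by a factor of at most $K/H$. Then $z_K\le(1+3\eta)z_I$.*

**Proof:** Scale the objective so that $H\le f_i\le K$ on $A$.

We may assume that $c_{ij}\le f_i$. To see this, put $t_j=\max\{0,\max_i(c_{ij}-f_i)\}$ and $\tilde c_{ij}=\max\{0,c_{ij}-t_j\}\le f_i$. Clearly $z_K(c,f)\le z_K(\tilde c,f)+\sum_jt_j$. Next take an optimal integer solution for $(\tilde c,f)$ that uses only assignments of positive profit. Under $c$, each assigned destination $j$ gains $t_j$. Each unassigned $j$ with $t_j>0$ gains at least $t_j$ if we assign it to a plant attaining the maximum, opening that plant if necessary. Thus $z_I(c,f)\ge z_I(\tilde c,f)+\sum_jt_j$, and it suffices to treat $\tilde c$.

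Let $V=z_I$, so that $V\ge H|A|$ by (2.1), and let $(x,y)\in L_K^{pd}$. Choose $\theta_j\in[0,1)$ uniformly and independently, and put

$$\hat c_{ij}=\lfloor c_{ij}+\theta_j\rfloor,\qquad\hat f_i=\lfloor f_i\rfloor .$$

These numbers belong to $\{0,\dots,K\}$.

For $O\subseteq A$ we have $\max_{i\in O}\hat c_{ij}=\lfloor\max_{i\in O}c_{ij}+\theta_j\rfloor$. The sum over $j$ is a non-negative constant plus a sum of independent 0-1 variables, and its mean is $\sum_j\max_{i\in O}c_{ij}\le V$. By Chernoff's inequality,

$$\Pr\big(z_I(\hat c,\hat f)>(1+\eta)V\big)\le2^{|A|}e^{-\eta^2V/3}\le(2e^{-2})^{|A|}<1/2 .$$

The variable $\hat cx$ has mean $cx$. Since $\sum_ix_{ij}\le1$, its variance is at most $\sum_{i,j}x_{ij}\operatorname{Var}\hat c_{ij}\le cx\le V$. By Chebyshev's inequality, $\Pr(\hat cx<cx-\eta V)\le1/(\eta^2V)\le1/6$.

Choose the $\theta_j$ so that neither event occurs. By the definition of $L_K^{pd}$ we have $\hat cx+\hat fy\le z_I(\hat c,\hat f)$. Hence

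$$cx+fy\le\hat cx+\hat fy+\eta V+|A|\le(1+3\eta)V .\qquad\Delta$$

The next proof applies the rounding idea of [1] to classes of plants rather than to single plants. Since there are few classes, they can be opened with a noticeable negative correlation.

**Theorem 5.1.** *Fix $0<\delta\le1$. Then, uniformly for $K\ge p^\delta$,*

$$\rho(p,K)\le\frac1{\lambda+\delta/2400}+o(1)\qquad(p\to\infty).$$

*Consequently $\rho(p,K(p))\to(1+\sqrt2)/2$ if and only if $K(p)=p^{o(1)}$.*

**Proof:** Let $F=\max_if_i$. If $F=0$, then $z_L=z_I$ by (2.1). Otherwise raise every $f_i$ to at least $F/p^2$. This does not decrease $z_K$, and it multiplies $z_I$ by at most $1+1/p$.

Put $r=2\lceil2/\delta\rceil\le6/\delta$, $H=p^{\delta/2}$ and $\eta=H^{-1/3}$. Partition $P$ into classes $P_1,\dots,P_r$, possibly empty, such that within a class the $f_i$ differ by a factor of at most $p^{2/r}\le K/H$. Fix $(x,y)\in L_K^{pd}$.

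For each $j$, the non-empty sets $E=\{i\mid c_{ij}>\theta\}$ with $\theta\ge0$ form a chain. They have weights $w_{jE}\ge0$ such that $c_{ij}=\sum_{E\ni i}w_{jE}$. Writing $x_j(E)=\sum_{i\in E}x_{ij}$, we have

$$cx=\sum_{j,E}w_{jE}\,x_j(E),\qquad\max_{i\in O}c_{ij}=\sum_{E:\,E\cap O\ne\emptyset}w_{jE}.$$

For $S\subseteq\{1,\dots,r\}$, with indicator function $1_S$, define

$$\Phi_S=\sum_{a\in S}\sum_{i\in P_a}f_iy_i+\sum_{j,E}w_{jE}\Big[1-\prod_{a:\,E\cap P_a\ne\emptyset}1_S(a)\big(1-x_j(E\cap P_a)\big)\Big].$$

*Step 1. For every $S$, $\Phi_S\le(1+3r\eta)z_I$.*

Call the variables of the plants in one class a block. We replace the blocks $a\in S$, one at a time, by integer solutions for the plants of $P_a$. Different blocks are allowed to serve the same destination. All factors in the products stay in $[0,1]$.

When the other blocks are fixed, $\Phi_S$ is affine in block $a$. The coefficient of $y_i$ is $f_i$, and that of $x_{ij}$ lies in $[0,c_{ij}]$. The linear part is thus an objective on $P_a$ with integer optimum at most $z_I$. Block $a$ still has its original values, so by lemma 5.1 it can be replaced by an integer solution at a loss of at most $3\eta z_I$.

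At the end, let $O$ consist of the plants that are open in these integer solutions and all plants in the classes outside $S$. Every square bracket is now 0 or 1, and it is 1 only if $E$ meets $O$. So the final value of $\Phi_S$ is at most $\operatorname{val}(O)\le z_I$, which proves the claim.

*Step 2. For some $S$, $\Phi_S\ge\nu(cx+fy)$, where $\nu=\lambda+1/(400r)<0.83$.*

Split $\{1,\dots,r\}$ into pairs uniformly at random. Independently for each pair, omit from $S$ only the first member, only the second member, or neither, with probabilities $1-\nu$, $1-\nu$ and $2\nu-1$. Let $Q_k$ be the probability that $k$ given indices all belong to $S$. Since $2\nu-1=\nu^2-(1-\nu)^2$,

$$Q_1=\nu,\qquad Q_2=\nu^2-\frac{(1-\nu)^2}{r-1},\qquad Q_k\le\nu^k .$$

The first sum in $\Phi_S$ has mean $\nu fy$. Let $E$ meet $k$ classes and put $\sigma=x_j(E)\le1$. By the inequality of the arithmetic and geometric means, its bracket has mean at least $1-Q_k(1-\sigma/k)^k$. This function is concave on $[0,1]$ and non-negative at 0. It is therefore at least $\nu\sigma$, provided that

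$$Q_k(1-1/k)^k\le1-\nu. \tag{5.1}$$

*Case 1.* For $k=1$ the left hand side of (5.1) is zero.

*Case 2.* For $k=2$, the equation $\lambda+\lambda^2/4=1$ gives $\nu+\nu^2/4<1+0.004/r$. Also $(1-\nu)^2/(4(r-1))>0.007/r$. Together these give (5.1).

*Case 3.* For $k=3$, $k=4$ and $k\ge5$, the left hand side is at most $(2\cdot0.83/3)^3<0.1695$, $(3\cdot0.83/4)^4<0.151$ and $0.83^5/e<0.145$, respectively. The right hand side exceeds $0.17$.

Thus $\mathbb E\,\Phi_S\ge\nu(cx+fy)$, which proves the claim.

The two steps give $\rho(p,K)\le(1+3r\eta)(1+1/p)/\nu$ for large $p$, and $\nu\ge\lambda+\delta/2400$. If $K(p)$ is not $p^{o(1)}$, this bound applies for some $\delta$ and infinitely many $p$. Together with theorem 4.2, this proves the last assertion. Δ

**Remark 5.1.** The same calculation proves the known bound (1.1). Close each plant independently with probability $\lambda y_i$. A set $E$ of $k$ plants is then entirely closed with probability at most $\lambda^k(1-x_j(E)/k)^k$, and (5.1) holds with $\nu=\lambda$ and $Q_k=\lambda^k$.

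**Theorem 5.2.** *1) If $K/p\to\infty$, then $\rho(p,K)\to1$.*

*2) If $K=o(p)$, then $\liminf\rho(p,K)\ge22/21$.*

**Proof:** 1) Put $H=\sqrt{K/p}$. As before we may assume that $F=\max_if_i>0$. Raise every $f_i$ to at least $F/(Hp)$, which multiplies $z_I$ by at most $1+1/H$. The $f_i$ now differ by a factor of at most $Hp=K/H$, and lemma 5.1 applies with $A=P$.

2) Let $B$ have three plants and six destinations, one for each pair of plants and one for each single plant. Let all $f_i$, and all profits on edges, be 1. Fix $\eta$ and $\ell$. Apply lemma 3.2 with $g=2\ell$, with $R_1=R_2=R_3=R$ a large constant, and with $N=R\lfloor p/R\rfloor$.

Add a plant $h$ with $f_h=1$. Join it to every copy of a one-plant destination, with the same profit as on the other edge of that copy. Add dummy plants to reach $p$.

The integer optimum on $B$ is 6, and it is 4 if the one-plant destinations are given profit zero. Distinguishing whether $h$ is closed or open, we obtain from 1) of lemma 3.2

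$$z_I\le\max\{1+6(1+\eta),\ 3+4(1+\eta)\}\le7(1+\eta).$$

We define two points. In both, each copy of a pair is served one half by each of its neighbours.

- In $(x^1,y^1)$, plant $h$ is closed and all copies of plants are open. Each copy of a one-plant destination is served by its neighbour other than $h$. This point lies in $L_I^{pd}$.
- In $(x^2,y^2)$, plant $h$ is open and serves all its neighbours. Every copy $v$ of a plant has $y^2_v=1/2$. This point lies in $L^{pd}$.

Let $(x,y)=\frac13(x^1,y^1)+\frac23(x^2,y^2)$. Then $y_i=1/3$ for every plant that is not a dummy, $cx=6$ and $fy=4/3$.

For large $p$ we have $\ell K\le N/R^C$. We claim that then $(x,(1-1/\ell)y)\in L_K^{pd}$. Take a valid inequality with coefficients in $\{0,\dots,K\}$, and let $U$ be the set of copies $v$ with $\mu_v>0$.

*Case 1. $U$ is thin.* Since $y^2_h=0$, lemmas 3.2 and 2.1 show that $(x^2,(1-1/\ell)y^2)$ satisfies the inequality. So does $(x^1,(1-1/\ell)y^1)$, and hence so does their convex combination.

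*Case 2. $U$ is not thin.* Then $\mu(U)\ge|U|>\ell K\ge\ell\mu_h$, so the copies account for at least a fraction $1-1/\ell$ of $\mu y$.

The set of all copies is exact for $(x,y)$. To see this, close all copies of one of the three plants, chosen uniformly, and open the others. Assign each copy of a pair to a uniformly chosen open neighbour. Assign each copy of a one-plant destination to its neighbour other than $h$ with probability $1/2$ if that neighbour is open. The assignment probabilities are $1/2$ and $1/3$, as required. The claim now follows from 3) of lemma 2.1.

Hence $z_K\ge6+\frac43(1-1/\ell)$ for large $p$. Letting $\eta\to0$ and $\ell\to\infty$ gives the ratio $22/21$. Δ

**Remark 5.2.** The lower bounds hold all the more if only facets are added. The upper bounds use all valid inequalities with coefficients in $\{0,\dots,K\}$, and we do not claim them for the facets among these alone. The exponent $\delta$ in theorem 4.1 is extremely small, so the results concern the worst case and say nothing about instances of moderate size. The exact asymptotic value of $\rho(p,\lceil p^\delta\rceil)$ for fixed $0<\delta<1$ remains open.
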